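\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\kk}{\mathbf{k}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Space-Time-Frequency Dimensionality\\ of Scalar Waves in a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the signals needed to represent, to accuracy $\eps$, every unit-energy scalar wave with frequencies $F_o\pm W$ observed for a time $T$ in a ball of radius $R$. When $\eps$ is below a fixed inverse power of the dimensionless size of the problem, we prove matching upper and lower bounds with a uniform remainder. The dimension is the number of cavity modes in the band, plus $T$ times the integrated narrowband dimension, plus two explicit logarithmic terms.

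At high frequency, with $cT/R$ and $W/F_o$ fixed and $\eps\to0$ subexponentially, the dimension is asymptotic to $2W(T+4R/3c)(F_o^2+W^2/3)(2\pi R/c)^2$. We also give the limit at fixed accuracy and a result for the disc.
\end{abstract}

\section{Introduction}

A receiver of finite accuracy which occupies a bounded region and listens for a finite time sees only finitely many independent waves. At a single frequency their number grows with the area of the region~\cite{BF,JKA,Gus}. At a single point it is the time-bandwidth product, which is known together with its logarithmic correction~\cite{LW,KRD}.

Hanlen and Abhayapala~\cite{HA} imposed the constraints together. They obtained an upper estimate by a heuristic count of spherical modes at frequencies spaced $1/T$ apart. Bashar, Salehin and Abhayapala~\cite{BSA} refined the count with a noise threshold and an effective observation time $T+2R/c$. Neither work gives a lower bound. Franceschetti~\cite{Fra} proved first-order asymptotics for a related problem, in which the field is observed on a surface and is modelled as band-limited in wavenumber.

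For functions limited to a spatial set and a spectral set of positive measure, much finer estimates are available~\cite{KRD,Kul,KDL}. They do not apply directly here, because the space-time spectrum of a wave lies on a cone, which has measure zero.

\begin{quote}
\emph{How large is the dimension of the waves seen in a ball over a finite time, and how does it depend on the accuracy of the receiver?}
\end{quote}

Theorem~\ref{T:3d} answers this for scalar waves at polynomially small or finer accuracy, uniformly in $R$, $T$, $W$, $F_o$ and $\eps$. In the high-frequency limit, with $cT/R$ and $W/F_o$ fixed, our results give the following.
\begin{enumerate}
\item Leading term: if $\eps\to0$ subexponentially, the spatial constant is $2\pi$ in place of $e\pi$, and the effective time is $T+4R/3c$.
\item Second term: if $\eps$ is also smaller than every inverse power of the frequency, the next term has order $(F_oR/c)^{7/3}\log^{2/3}(1/\eps)$. We find its constant.
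\item Logarithmic term: in the same range we find, with its constant, the analogue of the Landau--Widom correction.
\end{enumerate}

Section~\ref{s:back} recalls the known counts. Section~\ref{s:dim} states the results in three and two dimensions, Section~\ref{s:disc} interprets and compares them, and Section~\ref{s:conc} concludes. All proofs are in the appendix.

\section{Background}\label{s:back}

Consider the operator which limits a signal to a band of width $2W$ and a time interval of length $T$. Let $\lambda_0\ge\lambda_1\ge\cdots$ be its eigenvalues, and put $t=2WT$. Landau and Widom~\cite{LW} proved that, for fixed $\eps\in(0,1)$,
\begin{equation}\label{E:LW}
\#\{n:\lambda_n>\eps^2\}=t+\frac1{\pi^2}\log\frac{1-\eps^2}{\eps^2}\,\log t+o(\log t).
\end{equation}
We shall use the non-asymptotic bound of Karnik, Romberg and Davenport~\cite[Cor.~3]{KRD}:
\begin{equation}\label{E:KRD}
\lambda_n\ge1-10\exp\left(-\frac{\pi^2(\lfloor t\rfloor-n-7)}{2\log(50t+25)}\right),\qquad 0\le n\le\lfloor t\rfloor-1 .
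\end{equation}

For a ball of radius $R$ and wave speed $c$, the main theorem of~\cite{HA} gives the upper estimate
\begin{equation}\label{E:HA}
TW\left[\left(\frac{2W^2}{3}+2F_o^2\right)\left(\frac{e\pi R}{c}\right)^2+\frac{6e\pi RF_o}{c}+\frac{13}{3}\right]+\left(\frac{(F_o-W)e\pi R}{c}+1\right)^2 .
\end{equation}
At a fixed signal-to-noise ratio, the leading term of the estimate in~\cite[Thm.~4]{BSA} is
\begin{equation}\label{E:BSA}
2W\left(T+\frac{2R}{c}\right)\left(F_o^2+\frac{W^2}{3}\right)\left(\frac{e\pi R}{c}\right)^2 .
\end{equation}
Both counts assign a time-bandwidth product to each spherical mode without estimating the resulting approximation error. To make the question precise we use the Kolmogorov width, as in~\cite{Fra}.

\section{Dimensionality: $R\times2W\times T$}\label{s:dim}

Let $R,T>0$ and $0<W\le F_o$. As in~\cite{HA} we work with scalar fields. A source-free wave of at most unit energy in $\mathbb R^d$, $d=2,3$, is
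\begin{equation}\label{E:wave}
u(\rr,t)=(2\pi)^{-d/2}\int_{F_o-W\le c|\kk|/2\pi\le F_o+W}\hat u(\kk)\,e^{i(\kk\cdot\rr-c|\kk|t)}\,d\kk,\qquad \|\hat u\|_2\le1 .
\end{equation}

\begin{problem}\label{P:main}
\emph{Given $0<\eps<1$, find the least dimension $\D$ of a linear space of functions which contains, for every wave \eqref{E:wave}, a function $\tilde u$ with}
\[
\frac cR\int_0^T\!\!\int_{|\rr|\le R}|u-\tilde u|^2\,d\rr\,dt\le\eps^2 .
\]
\end{problem}

The factor $c/R$ makes $\eps$ dimensionless. Put
\[
a=\frac{2\pi(F_o-W)R}{c},\qquad b=\frac{2\pi(F_o+W)R}{c},\qquad \tau=\frac{cT}{R},\qquad L=\log\frac1\eps,
\]
\[
\Lambda=2+b+\tau+\tau^{-1}+L,\qquad E=(1+\tau^{-1})L+\log^2\Lambda .
\]
The spherical modes have Bessel orders $\nu=\frac12,\frac32,\dots$ and multiplicities $m_\nu=2\nu$. Define
\begin{equation}\label{E:narrow}
\mu_\nu(k)=2\pi k\int_0^1J_\nu(kr)^2\,r\,dr,\qquad
\N(k)=\sum_{\mu_\nu(k)>\eps^2}m_\nu,\qquad
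\Hc(k)=\sum_\nu m_\nu\log_+\frac{\sqrt{\mu_\nu(k)}}{\eps},
\end{equation}
where $\log_+=\max(\log,0)$. The $\mu_\nu(k)$ are the squared singular values of the map which takes $g\in L^2(\mathbb S^2)$ to the field $\frac k{2\pi}\int g(\theta)e^{ik\theta\cdot\rr}d\theta$ on the unit ball. Thus $\N(k)$ is the narrowband dimension at wavenumber $k$.

\medskip
\begin{theorem}[3D dimensionality]\label{T:3d}
There is an absolute constant $C_0$ such that, whenever
\begin{equation}\label{E:cond}
L\ge C_0\log\Lambda,
\end{equation}
we have
\begin{multline}\label{E:main}
\D_{3D}=\frac{2(b^3-a^3)}{9\pi}+\frac{\tau}{2\pi}\int_a^b\N(k)\,dk
+\frac{\Hc(a)+\Hc(b)}{\pi^2}\log\left(1+\frac{4\pi WT}{L}\right)\\
+\frac{2(b^2-a^2)}{3\pi^2}\,L\log_+\frac bL+O\bigl((b+L)^2E\bigr).
\end{multline}
The implied constant is absolute.
\end{theorem}
\medskip

Condition \eqref{E:cond} holds for all $\eps\le(2+b+\tau+\tau^{-1})^{-C}$, with $C$ absolute. There is no lower limit on $\eps$. Since $\D$ is non-increasing in $\eps$, the theorem also supplies upper bounds at every coarser accuracy.

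\subsection{Asymptotics}

Define
\begin{equation}\label{E:D0}
\D_0=\frac{b^3-a^3}{6\pi}\left(\tau+\frac43\right)
=2W\left(T+\frac{4R}{3c}\right)\left(F_o^2+\frac{W^2}{3}\right)\left(\frac{2\pi R}{c}\right)^2 .
\end{equation}

\begin{corollary}\label{C:asym}
If \eqref{E:cond} holds and $L\le b$, then, with an absolute implied constant,
\begin{equation}\label{E:first}
\frac{\D_{3D}}{\D_0}=1+O\left(\Bigl(\frac Lb\Bigr)^{2/3}+\frac{L\log(2+WT/L)+\log^2\Lambda}{WT}\right).
\end{equation}
If $\tau$ and $a/b$ are fixed, $b\to\infty$, $L/\log b\to\infty$ and $L/b\to0$, then
\begin{align}
\D_{3D}-\D_0&\sim\frac{3\tau}{14\pi}\,(3L)^{2/3}\,(b^{7/3}-a^{7/3}),\label{E:second}\\
\D_{3D}-\frac{2(b^3-a^3)}{9\pi}-\frac\tau{2\pi}\int_a^b\N(k)\,dk&\sim\frac{5b^2+a^2}{3\pi^2}\,L\log\frac bL .\label{E:third}
\end{align}
\end{corollary}
\medskip

At fixed accuracy the first-order answer follows from the classical method of moments (compare~\cite{Lan}).

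\medskip
\begin{theorem}[Fixed accuracy]\label{T:fixed}
Fix $\tau$, $a/b$ and $\eps$, with $\eps^2<\min(\tau,1)$. As $b\to\infty$,
\begin{equation}\label{E:fixed}
\D_{3D}\sim\frac{b^3-a^3}{6\pi}\left[\tau\left(1-\frac{\eps^4}{4}\right)+\frac43-2\eps^2+\frac{\eps^6}{3}\right].
\end{equation}
\end{theorem}
\medskip

The part of \eqref{E:fixed} which does not involve $\tau$ differs from the first term of \eqref{E:main}. Theorem~\ref{T:3d} therefore needs some smallness condition on $\eps$.

For fixed $\tau$ and $a/b$ it follows that
\begin{equation}\label{E:all}
\D_{3D}\sim\D_0\qquad\text{whenever } b\to\infty,\ \eps\to0\text{ and }L=o(b).
\end{equation}
Indeed, by monotonicity in $\eps$, the lower bound follows from \eqref{E:fixed}, and the upper bound follows from \eqref{E:first} with $L$ replaced by $\max(L,\log^2b)$.

\subsection{2D space}

In the disc the orders are $\nu=0,1,2,\dots$, with $m_0=1$ and $m_\nu=2$ otherwise. Define $\N$ and $\Hc$ by \eqref{E:narrow} with these orders.

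\medskip
\begin{theorem}[2D dimensionality]\label{T:2d}
Under \eqref{E:cond}, with an absolute implied constant,
\begin{multline*}
\D_{2D}=\frac{b^2-a^2}{4}+\frac{\tau}{2\pi}\int_a^b\N(k)\,dk
+\frac{\Hc(a)+\Hc(b)}{\pi^2}\log\left(1+\frac{4\pi WT}{L}\right)\\
+\frac{4(b-a)}{3\pi^2}\,L\log_+\frac bL+O\bigl((b+L)E+L^2\log L\bigr).
\end{multline*}
\end{theorem}

\section{Discussion}\label{s:disc}

\subsection{The four terms}

The following interpretation is not used in the proofs. The first term of \eqref{E:main} is Weyl's count of the cavity modes in the band. It accounts for waves which are already in the ball at time zero. The second term is $T$ times the integral of the narrowband dimension over frequency, and accounts for waves which arrive later. The length $4R/3$ in \eqref{E:D0} is the volume of the ball divided by its cross-section, that is, its mean chord.

The third term comes from the two band edges, as in \eqref{E:LW}. The fourth comes from modes whose cut-off lies inside the band. Such a mode fades out over about $b^{1/3}L^{2/3}$ wavenumbers, and $\log(b/b^{1/3}L^{2/3})=\frac23\log(b/L)$.

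The exponent $7/3$ in \eqref{E:second} is due to rays which just miss the ball. Its single-frequency counterpart is the known excess-bandwidth rule~\cite{BF,SC}. Theorem~\ref{T:3d} shows that, in the range of \eqref{E:second}, the integral of this excess is both necessary and sufficient on a finite time window.

\subsection{Comparison with earlier counts}

In the limit \eqref{E:all}, the ratios of \eqref{E:HA} and \eqref{E:BSA} to $\D_{3D}$ tend to
\[
\frac{e^2}{4}\,\frac{\tau}{\tau+4/3}\qquad\text{and}\qquad\frac{e^2}{4}\,\frac{\tau+2}{\tau+4/3}
\]
respectively. So \eqref{E:BSA} is too large by a factor between $1.84$ and $2.78$. The estimate \eqref{E:HA} is too large when $cT/R>16/(3e^2-12)\approx1.57$. For shorter windows it is too small, because it has no volume term. Read as a statement about Problem~\ref{P:main}, it then fails at high frequency, even for small fixed $\eps$.

\section{Conclusion}\label{s:conc}

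For scalar waves in a ball or a disc, and accuracies satisfying \eqref{E:cond}, the space-time-frequency dimension is a volume term plus a flux term plus two logarithmic terms, up to a uniform remainder. The estimate is designed for $WT$ large compared with $L+\log^2\Lambda$. We have not computed the absolute constants, and have not treated polarization or other shapes.

\appendix

\noindent The proof of Theorems~\ref{T:3d} and~\ref{T:2d} has four steps.
\begin{itshape}
\begin{enumerate}
\item Separate variables and estimate the size of each mode.
\item Construct an entire function of exponential type which brings the mode down to the level $\eps$ across the band.
\item Show that the dimension of the mode is essentially the number of zeros of this function and of $J_\nu$ in the usable part of the band.
\item Sum over the modes.
\end{enumerate}
\end{itshape}

We take $R=c=1$ and shift the time window to $[-\tau/2,\tau/2]$. The letter $C$ denotes absolute constants. We write $x\simeq y$ if $\Lambda^{-C}y\le x\le\Lambda^Cy$. Constants $C_1,C_2,C_3$ are fixed below in that order, and $C_0$ is chosen last. Put
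\[
\delta=L/\tau,\qquad\eta=\Lambda^{-2},
\]
and note that $\Lambda^{-1}\le\delta\le E$. For $X\subset\mathbb R$ let $D_X(z)=\min(1,\dist(z,X))$.

\subsection{Separation of variables and Bessel estimates}

The dimension $\D$ is the number of singular values greater than $\eps$ of the map from $\hat u$ to the observed field~\cite{Pin}. Let $S(k)=\sqrt k\,J_\nu(k)$. If $Y$ is a spherical harmonic of degree $l$ and $\nu=l+d/2-1$, then $\hat u=k^{(1-d)/2}p(k)Y$ gives $u=i^lr^{(1-d)/2}Y\,Ap$, where
\[
Ap(r,t)=\int_a^bp(k)S(kr)e^{-ikt}\,dk,\qquad A:L^2[a,b]\to L^2\bigl([0,1]\times[-\tfrac\tau2,\tfrac\tau2]\bigr).
\]
Hence $\D=\sum m_\nu N_\nu$, where $N_\nu$ is the number of eigenvalues of $K=A^*A$ greater than $\eps^2$. Write $\mu=\mu_\nu=2\pi\int_0^1S(kr)^2dr$. Plancherel's theorem in $t$ gives
\begin{equation}\label{E:planch}
\|Ap\|^2\le\int\mu|p|^2 .
\end{equation}
Since $|J_\nu(x)|\le(ex/2\nu)^\nu$, a mode with $\nu\ge4(b+L)$ has $\mu\le\pi be^{-2\nu}<\eps^2$ on $[0,b]$. It contributes nothing to $\D$, $\N$ or $\Hc$. From now on $\nu<4(b+L)$.

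Put $\nu_*=\max(\nu,\frac12)$ and $\sigma=\nu+\frac12$. Let $j_1<j_2<\cdots$ be the positive zeros of $J_\nu$, and $\Z=\{\pm j_n\}$. We use the following classical facts~\cite{Wat}.
\begin{itemize}
\item $|J_\nu|\le1$, $\ j_{n+1}-j_n\ge3$, and $\nu_*+\frac12\le j_1\le C\sigma$.
\item For $\nu\ge\frac12$, both $J_\nu$ and $J_\nu'$ are positive on $(0,\nu]$, and $J_\nu(\nu)$ is comparable to $\nu^{-1/3}$.
\item The functions $e_n(r)=\sqrt2\,S(j_nr)/S'(j_n)$ form an orthonormal basis of $L^2[0,1]$.
\item Lommel's integral: $\int_0^1S(kr)S(k'r)\,dr=[k'S(k)S'(k')-kS'(k)S(k')]/(k^2-k'^2)$.
\end{itemize}
Thus $K$ has kernel
\begin{equation}\label{E:kernel}
K(k,k')=\frac{k'S(k)S'(k')-kS'(k)S(k')}{k^2-k'^2}\cdot\frac{2\sin(\tau(k-k')/2)}{k-k'},
\end{equation}
and
\begin{equation}\label{E:V}
S(kr)=S(k)\sum_nV_n(k)e_n(r),\qquad V_n(z)=\frac{\sqrt2\,j_n}{z^2-j_n^2}.
\end{equation}
Partial fractions and the spacing of the zeros give $\|V(z)\|_{\ell^2}\le C/D_\Z(z)$. As $\mu=2\pi S^2\|V\|^2$, we obtain
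\begin{equation}\label{E:Slow}
|S(k)|\ge C^{-1}\sqrt{\mu(k)}\,D_\Z(k).
\end{equation}

Define the Debye exponent
\begin{equation}\label{E:phi}
\phi_s(k)=\int_k^s\sqrt{s^2/x^2-1}\,dx=\int_k^s\operatorname{arccosh}(t/k)\,dt\qquad(0<k\le s),
\end{equation}
with $\phi_s(k)=0$ for $k\ge s$. Put $\phi=\phi_\sigma$. This function is convex and non-increasing, and $\phi(\nu_*)<1$.

\medskip
\begin{lemma}\label{L:bessel}
On $(0,b]$ we have $\mu\simeq e^{-2\phi}$ and $|S|+|kS'|\le\Lambda^Ce^{-\phi}$. On $(0,\nu_*]$ we have $k\mu'\ge\mu/2$.
\end{lemma}

\begin{IEEEproof}
First let $\nu\ge\frac12$. On $(0,\nu]$ the function
\[
y(x)=\frac{xJ_\nu'(x)}{J_\nu(x)}=\nu-\sum_n\frac{2x^2}{j_n^2-x^2}
\]
is positive, decreasing and concave. Hence $0\le-y'\le y/(\nu-x)$. With $q=\sqrt{\nu^2-x^2}$, Bessel's equation reads $y^2-q^2=-xy'$. Therefore
\[
0\le\frac{y-q}{x}\le\min\left(\frac1{\nu-x},\frac\nu x\right).
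\]
The right side has integral $O(\log\Lambda)$ over $(0,\nu)$. Integrating from $k$ to $\nu$ gives $J_\nu(k)\simeq e^{-\phi_\nu(k)}$. By \eqref{E:phi}, $\phi_\sigma(k)-\phi_\nu(k)=\frac12\log(1/k)+O(\log\Lambda)$. Thus
\begin{equation}\label{E:Ssmall}
S\simeq e^{-\phi},\qquad \tfrac14\le kS'/S\le\sigma\qquad\text{on }(0,\nu_*].
\end{equation}
This also holds for $\nu=0$. There, on $(0,\frac12]$, we have $\frac12\le J_0\le1$, $-\frac14\le y\le0$ and $\phi=\frac12\log(1/k)+O(1)$.

On $(0,\nu_*]$, \eqref{E:Ssmall} gives $r^\sigma S(k)\le S(kr)\le S(k)$ for $0<r\le1$, so $\mu\simeq S^2$. Differentiating under the integral gives $k\mu'\ge\mu/2$. For $k\ge\nu_*$ the upper bounds follow from $|J_\nu|\le1$ and $|J_\nu'|=|\nu J_\nu/k-J_{\nu+1}|\le2$. The lower bound on $\mu$ follows because $k\mu(k)=2\pi\int_0^kS^2$ is increasing.
\end{IEEEproof}
\medskip

Put $w=L-\phi$, and let $w_+$ be its positive part, extended by zero to $k\le0$. Then $w$ is concave and non-decreasing, $w\le L$, and
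\begin{equation}\label{E:w}
w=\log(\sqrt\mu/\eps)+O(\log\Lambda)\qquad\text{on }(0,b].
\end{equation}
By \eqref{E:cond} and Lemma~\ref{L:bessel}, $\mu$ increases on $(0,\nu_*]$ and exceeds $2\eps^2$ for $\nu_*\le k\le b$. So for $|s|\le\eta$ the set $\{k\in[a,b]:\mu(k)\ge(1+s)\eps^2\}$ is empty or is an interval ending at $b$. For $s=-\eta,0,\eta$ call its left endpoint $\alpha_-,\alpha,\alpha_+$, with the value $b$ if the set is empty. The inequality $k\mu'\ge\mu/2$ gives
\begin{equation}\label{E:alpha}
\alpha_+-\alpha_-\le C\eta b\le C\delta .
\end{equation}

\subsection{A multiplier}

For a bounded function $f$ define
\[
\Gamma(f;s_1,s_2)=\frac1{\pi^2}\int_{s_1}^{s_2}f(x)\left(\frac1{x-s_1+\delta}+\frac1{s_2-x+\delta}\right)dx .
\]
We use two properties repeatedly. First, moving an endpoint by $O(\delta)$ changes the weight in this integral by $O(1)$ in $L^1$, so it changes $\Gamma$ by $O(\sup|f|)$. Second, $|\Gamma|\le C\sup|f|\log\Lambda$ when $s_2-s_1\le b+O(\delta)$.

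Fix a smooth probability density $\rho$ supported in $[-1,1]$. Write $\tilde h(x)=\frac1\pi\,\mathrm{p.v.}\!\int h(t)\,dt/(x-t)$ for the Hilbert transform. Put $C_1=8\|\tilde\rho\,'\|_1$ and $\delta_1=C_1\delta$. The next lemma uses the standard atomization of a Riesz measure, as in the multiplier constructions of~\cite{LS,OS}. We include the proof because we need uniform constants and the number of zeros.

\medskip
\begin{lemma}\label{L:mult}
Let $f:\mathbb R\to[0,2L]$ be measurable and vanish outside $[s_1,s_2]$. Let $h(x)=\int f(x-\delta_1s)\rho(s)\,ds$, extended to both half-planes by the Poisson integral. Then $|h(z)-h(\re z)|\le\tau|\im z|/4$. Moreover there is an entire function $P$ with the following properties.
\begin{enumerate}
\item[(i)] Its zeros are real and simple. They form a set $X$ whose gaps are comparable to $1/\tau$, and whose distance from $\Z\cap[0,\Lambda]$ is at least $\Lambda^{-2}$.
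\item[(ii)] $|P(z)|\simeq D_X(z)\exp(\tau|\im z|/2-h(z))$ for all $z$.
\item[(iii)] Any interval with endpoints $s_1+O(\delta)$ and $s_2+O(\delta)$ contains $\frac{\tau}{2\pi}(s_2-s_1)+\Gamma(f;s_1,s_2)+O(L)$ points of $X$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $|\tilde h'|\le2L\|\tilde\rho\,'\|_1/\delta_1=\tau/4$. In the upper half-plane the vertical derivative of $h$ is the Poisson integral of $-\tilde h'$. This proves the first claim.

Put $\psi(x)=\tau x/2+\tilde h(x)$, so that $\tau/4\le\psi'\le3\tau/4$. The function $U=\tau|\im z|/2-h$ has distributional Laplacian $2\pi\omega$, where $\omega$ is the measure $\psi'\,dx/\pi$ on the real line. For $\theta\in[0,\pi)$, the cells
\[
B_n=\psi^{-1}\bigl([\theta+\pi n,\theta+\pi n+\pi]\bigr),\qquad n\in\mathbb Z,
\]
have mass one and length between $4\pi/3\tau$ and $4\pi/\tau$. Let $x_n$ be the centre of mass of $B_n$, and $X=\{x_n\}$. The distance from $x_n$ to either end of $B_n$ is comparable to $1/\tau$.

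As $\theta$ runs over $[0,\pi)$, the points $x_n$ sweep the line once, with speed at least $4/3\tau$. The values of $\theta$ which bring $X$ within $\Lambda^{-2}$ of $\Z\cap[0,\Lambda]$ therefore have measure at most $\frac32\tau\Lambda^{-1}<\pi$. We choose any other $\theta$.

Consider
\[
\Sigma(z)=\sum_n\int_{B_n}\bigl(\log|z-x_n|-\log|z-t|\bigr)\,d\omega(t).
\]
If $|z-x_n|\ge8\pi/\tau$, expand the integrand about $t=x_n$. The linear term integrates to zero, so the $n$th term is $O((\tau|z-x_n|)^{-2})$. These terms sum to $O(1)$. Each of the remaining $O(1)$ terms equals $\log(\tau|z-x_n|)+O(1)$. Hence $\Sigma=\log\min(1,\tau\dist(z,X))+O(1)$. The Laplacian of $U+\Sigma$ is $2\pi$ times the counting measure of $X$, so $U+\Sigma=\log|P|$ for an entire function $P$. This proves (i) and (ii).

An interval of length $O(\delta)$ contains $O(L)$ points of $X$. So it suffices to prove (iii) for $[s_1-2\delta_1,s_2+2\delta_1]$. The number of points there is, up to $O(1)$, the mass
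\[
\frac{\tau(s_2-s_1+4\delta_1)}{2\pi}+\frac1{\pi^2}\iint f(x)\rho(s)\left(\frac1{x-s_1+(2+s)\delta_1}+\frac1{s_2-x+(2-s)\delta_1}\right)ds\,dx .
\]
Replacing $(2\pm s)\delta_1$ by $\delta$ changes this by $O(L)$.
\end{IEEEproof}

\subsection{The dimension of one mode}

Let $Z_\nu$ be the number of zeros $j_n$ in $[a,b]$.

\medskip
\begin{proposition}\label{P:mode}
Under \eqref{E:cond},
\[
N_\nu=Z_\nu+\frac{\tau}{2\pi}(b-\alpha)+\Gamma(w_+;\alpha,b)+O(E).
\]
\end{proposition}
\medskip

If $\mu(b)\le\eps^2$, then $b<\nu_*$, $\alpha=b$ and $Z_\nu=0$, while $N_\nu=0$ by \eqref{E:planch}. So assume $\mu(b)>\eps^2$. By \eqref{E:w} we then have $w\ge-C\log\Lambda$ on $[\alpha_-,\infty)$.

\medskip
\begin{IEEEproof}[Proof of the upper bound]
Apply Lemma~\ref{L:mult} to the function
\[
f(x)=w(x+\delta_1)+C_2\log\Lambda\quad\text{on }[\alpha_--\delta_1,\,b+\delta_1],
\]
extended by zero. It takes values in $[0,2L]$ if $C_2$ is large and $C_0\ge C_2$. Since $w$ is non-decreasing,
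\begin{equation}\label{E:hup}
h\ge w+C_2\log\Lambda\qquad\text{on }[\alpha_-,b].
\end{equation}
Enlarge $[\alpha_--2\delta_1,b+2\delta_1]$ by at most $1/\Lambda$ at each end, to an interval $I$ whose endpoints are at distance at least $1/(C\Lambda)$ from $X\cup\Z$. On the real line $h$ vanishes outside $I$.

Let $g=\sum_ne_n(r)g_n(t)$ have norm one. By \eqref{E:V}, $A^*g=S\Phi$, where
\[
\Phi(z)=\sum_nV_n(z)\int_{-\tau/2}^{\tau/2}g_n(t)e^{izt}\,dt,\qquad
|\Phi(z)|\le\frac{C\sqrt\tau\,e^{\tau|\im z|/2}}{D_\Z(z)} .
\]
The meromorphic function $\Psi=\Phi/P$ therefore satisfies
\begin{equation}\label{E:Psi}
|\Psi(z)|\le\frac{\Lambda^Ce^{h(z)}}{D_X(z)D_\Z(z)} .
\end{equation}
Require that $\Psi$ have no pole in $I$. This imposes at most $\#(X\cap I)+\#(\Z\cap I)$ linear conditions on $g$. We have $\#(\Z\cap I)\le Z_\nu+O(1+\delta)$. By Lemma~\ref{L:mult}(iii), \eqref{E:alpha} and the two properties of $\Gamma$, the number of conditions is at most
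\[
Z_\nu+\frac\tau{2\pi}(b-\alpha)+\Gamma(w_+;\alpha,b)+O(E).
\]

Remove from the plane the closures of the two half-strips $\{\re z\notin I,\ |\im z|<1/\Lambda\}$. On the remaining domain $\Psi$ is analytic. It is also bounded there, by \eqref{E:Psi} and $h\le2L$. On the boundary we have $h\le\tau/4\Lambda\le1$ and $D_X,D_\Z\ge1/(C\Lambda)$. The maximum principle for bounded functions gives $|\Psi|\le\Lambda^C$ on $I$.

By Lemmas~\ref{L:bessel} and~\ref{L:mult} and \eqref{E:hup},
\[
|A^*g|=|SP\Psi|\le\Lambda^Ce^{-\phi-h}\le\Lambda^{C-C_2}\eps\qquad\text{on }[\alpha_-,b],
\]
with $C$ independent of $C_2$. For $C_2$ large this interval contributes at most $\eta\eps^2$ to $\|A^*g\|^2$. By \eqref{E:planch} and duality, $[a,\alpha_-]$ contributes at most $(1-\eta)\eps^2$. So $\|A^*g\|\le\eps$, and the min-max principle gives the upper bound.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of the lower bound]
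Let $\beta$ be the least point of $[\alpha_+,b]$ at which $w\ge C_3\log\Lambda$, or $\beta=b$ if there is none. Put $I_1=[\alpha_+,\beta]$ and $I_2=[\beta,b]$. We have $w\ge L-1\ge C_3\log\Lambda$ on $[\nu_*,\infty)$. Hence $I_2$ contains all zeros $j_n$ in $[a,b]$, and $I_1\subset(0,\nu_*]$ unless $I_1$ is a point. We treat the two intervals separately and then combine them.

\emph{Step 1: the interval $I_2$.} We show that $\langle Kp,p\rangle\ge4\eps^2\|p\|^2$ on a subspace of $L^2(I_2)$ of dimension at least
\begin{equation}\label{E:dim2}
Z_\nu+\frac\tau{2\pi}|I_2|+\Gamma(w_+;\beta,b)-O(E).
\end{equation}
This is trivial if $|I_2|\le\delta_1$. Otherwise apply Lemma~\ref{L:mult} to $f(x)=w(x-\delta_1)-C_3\log\Lambda$ on $[\beta+\delta_1,b]$. Then
\begin{equation}\label{E:hlow}
h\le w-C_3\log\Lambda\qquad\text{on }I_2 .
\end{equation}
Let $Y=(X\cup\Z)\cap I_2$. By Lemma~\ref{L:mult}, $\#Y$ is at least \eqref{E:dim2} and at most $\Lambda^C$. We may assume $\#Y\ge2$. Each point of $Y$ is at distance at least $s=\Lambda^{-C}$ from every other point of $X\cup\Z$. Let $x',x''$ be the first two points of $X$ beyond $b+1$.

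For $y\in Y$ choose $n$ with $j_n=y$ if $y\in\Z$, and $n=1$ otherwise. The function
\[
G_y(z)=\frac{(z^2-j_n^2)\,P(z)}{\sqrt2\,j_n\,(z-y)(z-x')(z-x'')}
\]
is entire. Since $h\ge0$, it is bounded by $\Lambda^Ce^{\tau|\im z|/2}/(1+|z|)$. By the Paley--Wiener theorem, $G_y(z)=\int_{-\tau/2}^{\tau/2}q_y(t)e^{izt}dt$ with $\|q_y\|\le\Lambda^C$. Put $g_y=e_n(r)q_y(t)$. For $g=\sum c_yg_y$, \eqref{E:V} gives
\begin{equation}\label{E:Ag}
A^*g(k)=\frac{S(k)P(k)}{(k-x')(k-x'')}\sum_{y\in Y}\frac{c_y}{k-y}.
\end{equation}

Normalize so that $\max|c_y|=|c_{y_0}|=1$. Then $\|g\|\le\Lambda^C$. Put $r_0=s/(4\#Y)$. At least one of the two intervals on which $r_0/2\le|k-y_0|\le r_0$ lies in $I_2$. On that interval $D_X,D_\Z\ge r_0/2$, and the sum in \eqref{E:Ag} has modulus at least $1/r_0-2\#Y/s\ge1$. By \eqref{E:Slow}, Lemmas~\ref{L:bessel} and~\ref{L:mult}, and \eqref{E:hlow}, we have there
\[
|A^*g|\ge\Lambda^{-C}e^{-\phi-h}\ge\Lambda^{C_3-C}\eps,
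\]
with $C$ independent of $C_3$. So the $g_y$ are linearly independent. For $C_3$ large, $\|A^*g\|_{L^2(I_2)}\ge2\eps\|g\|$ on their span. An operator and its adjoint have the same singular values, so the claim follows.

Since $w\le C_3\log\Lambda$ on $[\alpha_+,\beta)$, \eqref{E:alpha} gives
\begin{equation}\label{E:Gab}
\Gamma(w_+;\beta,b)\ge\Gamma(w_+;\alpha,b)-O(E).
\end{equation}
If $|I_1|<1/\Lambda$ the proof is complete. Assume that $|I_1|\ge1/\Lambda$.

The remaining steps use a device familiar from fast multipole methods~\cite{GR}. Suppose that a kernel is analytic in its first variable, and bounded by $B$, in the disc of radius $|I'|$ about the midpoint of an interval $I'$. Then, on $I'$, its Taylor polynomial with $n$ terms is a kernel of rank at most $n$ with uniform error at most $2^{1-n}B$.

\emph{Step 2: the interval $I_1$.} We show that $\langle Kp,p\rangle\ge(1+\eta/4)\eps^2\|p\|^2$ on a subspace of $L^2(I_1)$ of dimension at least
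\begin{equation}\label{E:dim1}
\frac\tau{2\pi}|I_1|-O(\log^2\Lambda).
\end{equation}
On $I_1$ we have $S>0$. Put $v=V/\|V\|$. By \eqref{E:V}, the compression of $K$ to $I_1$ is $\sqrt\mu\,Q\sqrt\mu$, where
\[
Q(k,k')=\frac{\sin(\tau(k-k')/2)}{\pi(k-k')}+\frac{\Theta(k,k')}{\pi}\sin\frac{\tau(k-k')}2,\qquad
\Theta(k,k')=\frac{\sum_nv_n(k)v_n(k')-1}{k-k'} .
\]

Let $k\in I_1$ and $|z-k|\le r_1=(j_1-k)/20$. Note that $r_1\ge1/40$. Each ratio $(j_n\pm z)/(j_n\pm k)$ is within $1/20$ of $1$, so each $V_n(z)^2/V_n(k)^2$ is within $1/4$ of $1$. Therefore $v(z)=V(z)/(\sum_nV_n(z)^2)^{1/2}$ is analytic in this disc, with norm at most $2$. The numerator of $\Theta(z,k')$ is at most $3$ in modulus, and it vanishes at $z=k'$ if $k'$ is in the disc. Hence $|\Theta(z,k')|\le12/r_1\le C$ for $|z-k|\le r_1/2$. This is immediate if $|k'-k|>3r_1/4$, and follows from the maximum principle otherwise.

Divide $I_1$ into $O(\log\Lambda)$ intervals, each of length at most $1/40$ of its distance from $j_1$. Take $O(\log\Lambda)$ Taylor terms of $\Theta$ on each. The sine factor at most doubles the rank. So the second term of $Q$ is an operator of rank $O(\log^2\Lambda)$ plus an operator of norm at most $\eta/4$.

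The first term of $Q$ is the time-frequency limiting operator with $t=\tau|I_1|/2\pi$. By \eqref{E:KRD} it is at least $1-\eta/4$ on a subspace of dimension \eqref{E:dim1}. Intersect this with the null space of the finite-rank operator. We obtain $Q\ge1-\eta/2$ on a subspace whose dimension is still of the form \eqref{E:dim1}. Since $\mu\ge(1+\eta)\eps^2$ on $I_1$, dividing this subspace by $\sqrt\mu$ proves the claim.

\emph{Step 3: decoupling.} We show that the block of $K$ with $k\in I_1$ and $k'\in I_2$ is an operator of rank $O(L+\log^2\Lambda)$ plus an operator of norm at most $\eta\eps^2/8$.

By \eqref{E:kernel} and Lemma~\ref{L:bessel}, $K(k,k')$ is a sum of four terms of the form
\[
\frac{f_1(k)f_2(k')}{(k'-k)^2(k'+k)},\qquad|f_1|,|f_2|\le\Lambda^Ce^{-\phi}.
\]
Suppose $I'\subset I_1$, and $k'$ lies at least $|I'|$ to the right of $I'$. Then $|k'\pm z|\ge|I'|/2$ in the disc attached to $I'$. So the rational factor has a rank $n$ approximation with error $C2^{-n}|I'|^{-3}$.

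For $k'\ge\beta+|I_1|$ take $I'=I_1$. Then $n=O(L)$ terms make the operator norm of the error at most $\eta\eps^2/24$.

For $k'\le\beta+|I_1|$, concavity gives
\[
w(k)\le w(k')\le2w(\beta)-w(\alpha_+)\le C\log\Lambda .
\]
Thus $|f_1(k)f_2(k')|\le\Lambda^C\eps^2$, and also $|K(k,k')|\le\frac{\tau}{2\pi}\sqrt{\mu(k)\mu(k')}\le\Lambda^C\eps^2$. Bisect $I_1$ repeatedly towards $\beta$. After $O(\log\Lambda)$ bisections, the piece adjacent to $\beta$ contributes Hilbert--Schmidt norm at most $\eta\eps^2/24$. Each other piece has length at least $\Lambda^{-C}$, equal to its distance from $\beta$. Taking $O(\log\Lambda)$ Taylor terms on each makes their total error at most $\eta\eps^2/24$. This proves the claim.

Finally, take $p=p_1+p_2\ne0$, with $p_2$ as in Step~1, and with $p_1$ as in Step~2 and annihilated by the finite-rank operator of Step~3. Then
\[
\langle Kp,p\rangle\ge\eps^2\left[\left(1+\frac\eta4\right)\|p_1\|^2+4\|p_2\|^2-\frac\eta4\|p_1\|\|p_2\|\right]>\eps^2\|p\|^2 .
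\]
Adding \eqref{E:dim2} and \eqref{E:dim1}, subtracting the rank in Step~3, and using \eqref{E:alpha} and \eqref{E:Gab} gives the lower bound.
\end{IEEEproof}

\subsection{Summation over the modes}

\begin{IEEEproof}[Proof of Theorems~\ref{T:3d} and~\ref{T:2d}]
Put $M=(b+L)^{d-1}$. We count modes with multiplicity. There are $O(M)$ of them, so the errors in Proposition~\ref{P:mode} sum to $O(ME)$. By the definition of $\alpha$,
\[
\sum m_\nu(b-\alpha)=\int_a^b\N(k)\,dk .
\]
The sum $\sum m_\nu Z_\nu$ counts the Dirichlet eigenvalues of the unit ball in $[a^2,b^2]$. By Weyl's law with sharp remainder~\cite{See}, the number of eigenvalues up to $k^2$ is $2k^3/9\pi+O(1+k^2)$ for $d=3$, and $k^2/4+O(1+k)$ for $d=2$. This gives the first two terms of each theorem.

It remains to sum $\Gamma$. Put $\ell=\log(1+(b-a)/\delta)=\log(1+4\pi WT/L)$. By \eqref{E:w}, we have $w_+=O(\log\Lambda)$ on $[a,\alpha)$ and $w_+=w+O(\log\Lambda)$ on $(\alpha,b]$. Also $w(\alpha)=O(\log\Lambda)$ if $a<\alpha<b$. Hence in all cases
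\begin{equation}\label{E:split}
\pi^2\Gamma(w_+;\alpha,b)=\bigl(w_+(a)+w_+(b)\bigr)\ell+\gamma_\nu-\gamma_\nu'+O(\log^2\Lambda),
\end{equation}
where
\[
\gamma_\nu=\int_\alpha^b\frac{\phi(\alpha)-\phi(x)}{x-\alpha+\delta}\,dx\ge0,\qquad
\gamma_\nu'=\int_a^b\frac{w_+(b)-w_+(x)}{b-x+\delta}\,dx\ge0 .
\]
By \eqref{E:w}, the first term of \eqref{E:split} sums to $(\Hc(a)+\Hc(b))\ell+O(M\log^2\Lambda)$.

For $k\le\sigma$, \eqref{E:phi} gives
\begin{equation}\label{E:philow}
\phi(k)\ge\tfrac23(\sigma-k)^{3/2}\sigma^{-1/2},\qquad\phi(k)\ge\sigma\log(\sigma/k)-\sigma .
\end{equation}
Write $\Delta_x=x^{1/3}L^{2/3}$. If $\sigma\ge L$ and $\phi(k)\le2L$, it follows that
\begin{equation}\label{E:turn}
k\ge\sigma-3\Delta_\sigma,\qquad k\ge e^{-3}\sigma,\qquad|\phi'(k)|\le CL/\Delta_\sigma .
\end{equation}

\emph{The terms $\gamma_\nu'$.} Let $H=\sum m_\nu w_+$ and $0<x\le b$. Modes with $\sigma<L$ contribute $O(L^d/x)$ to $H'(x)$. By \eqref{E:turn}, a mode with $\sigma\ge L$ contributes only if $x\ge e^{-3}L$ and $x<\sigma\le x+C\Delta_x$. There are $O(x^{d-2}\Delta_x)$ such modes, and each contributes $O(L/\Delta_x)$. So $xH'(x)\le CML$ almost everywhere, and
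\[
\sum m_\nu\gamma_\nu'\le CML\int_0^b\frac{\log(b/x)}{b-x}\,dx=O(ML).
\]

\emph{The terms $\gamma_\nu$ with $\sigma<L$.} For any mode, $\gamma_\nu=0$ unless $\sigma>a$ and $\alpha<b$. In that case $\phi(\alpha)\le2L$, by \eqref{E:w} and \eqref{E:cond}. The numerator in $\gamma_\nu$ is then at most $\min(2L,\sigma\log(x/\alpha))$. Split the integral at $2\alpha$ and use \eqref{E:philow}:
\[
\gamma_\nu\le\sigma+2L\log_+\frac b\alpha\le CL\left(\frac L\sigma+\log_+\frac b\sigma\right).
\]
These terms sum to $O(ML)$ if $d=3$, and to $O(ML+L^2\log L)$ if $d=2$.

\emph{The terms $\gamma_\nu$ with $\sigma\ge L$.} By \eqref{E:turn} the numerator is at most $CL\min(1,(x-\alpha)/\Delta_\sigma)$. Since $\Delta_\sigma\ge L$,
\begin{equation}\label{E:crude}
\gamma_\nu\le CL\log(1+b/L).
\end{equation}
If $b\le L$, these terms sum to $O(ML)$ and both theorems follow.

Suppose $b>L$, so that $\sigma\le9b$ for every mode. Call a mode \emph{interior} if $a+7\Delta_b\le\sigma\le b-1$. By \eqref{E:turn}, any other mode with $\sigma\ge L$ and $\gamma_\nu\ne0$ has $\sigma$ within $7\Delta_b$ of $a$ or $b$. There are $O(b^{d-2}\Delta_b)$ such modes. By \eqref{E:crude}, their contribution is at most a constant times
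\begin{equation}\label{E:edge}
b^{d-2}\Delta_b\,L\log(1+b/L)=O(ML).
\end{equation}

For an interior mode we have $\sigma\ge L$ and $a<\sigma-3\Delta_\sigma\le\alpha\le\sigma<b$. Hence $\phi(\alpha)=L+O(\log\Lambda)$. The range $x\le\alpha+3\Delta_\sigma$ contributes $O(L)$ to $\gamma_\nu$, and beyond it $\phi(x)=0$. Using $\delta\le\Delta_\sigma/\tau$, we get
\[
\gamma_\nu=\phi(\alpha)\log_+\frac{b-\alpha+\delta}{3\Delta_\sigma+\delta}+O(L)=L\log_+\frac{b-\sigma}{\Delta_\sigma}+O(E).
\]
Since $\log(b/\Delta_b)=\frac23\log(b/L)>0$,
\[
\left|\log_+\frac{b-\sigma}{\Delta_\sigma}-\frac23\log\frac bL\right|\le\log\frac b{b-\sigma}+\frac13\log\frac b\sigma .
\]
The right side sums to $O(M)$ over the interior modes. The number of interior modes is $b^2-a^2+O(b\Delta_b)$ if $d=3$, and $2(b-a)+O(\Delta_b)$ if $d=2$. By \eqref{E:edge}, their $\gamma_\nu$ therefore sum to
\[
\tfrac23(b^2-a^2)L\log\frac bL+O(ME)\qquad\text{and}\qquad\tfrac43(b-a)L\log\frac bL+O(ME)
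\]
respectively. Substituting in \eqref{E:split} completes the proof.
\end{IEEEproof}

\subsection{The asymptotic forms}

\begin{IEEEproof}[Proof of Corollary~\ref{C:asym}]
Let $L\le b$ and $k\le b$. Every mode with $\sigma\le k$ is counted in $\N(k)$ and has $w(k)=L$. By \eqref{E:w} and \eqref{E:turn}, every counted mode has $\sigma\le k+7\Delta_b$. Thus
\begin{equation}\label{E:NH}
\N(k)=k^2+O(b\Delta_b),\qquad\Hc(k)=k^2L+O(b\Delta_bL+b^2\log\Lambda).
\end{equation}
Insert these in \eqref{E:main}. Since $\D_0$ is comparable to $b^2(b-a)(1+\tau)$, and $\tau(b-a)=4\pi WT$, we obtain \eqref{E:first}.

In the stated limit, \eqref{E:cond} eventually holds and $E=o(L\log(b/L))$. Also $\Hc(k)=k^2L+o(b^2L)$ and $\ell=\log(b/L)+O(1)$. So \eqref{E:main} gives \eqref{E:third}, because $a^2+b^2+\frac23(b^2-a^2)=\frac13(5b^2+a^2)$.

By \eqref{E:phi}, $\phi_\sigma(k)$ increases with $\sigma$ and is asymptotic to $\frac{2\sqrt2}3(\sigma-k)^{3/2}k^{-1/2}$ as $\sigma/k\downarrow1$. Fix $\theta>0$. By \eqref{E:w}, uniformly for $\theta b\le k\le b$, the modes are counted up to $\sigma=k+(\frac12+o(1))(3L)^{2/3}k^{1/3}$. Hence
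\[
\N(k)=k^2+(1+o(1))(3L)^{2/3}k^{4/3}.
\]
By \eqref{E:NH}, the range $k<\theta b$ contributes $O(\theta b^{7/3}L^{2/3})$ to $\int(\N-k^2)\,dk$. Integrate and let $\theta\to0$. The right side of \eqref{E:third} is $o(b^{7/3}L^{2/3})$, so \eqref{E:second} follows.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{T:fixed}]
For real $\chi\in L^1(\mathbb R^4)$ let $K_\chi$ be the operator on $L^2(\{a\le|\kk|\le b\})$ with quadratic form $\int\chi|u|^2$. It is an integral of positive rank-one operators, each of trace $\kappa=(b^3-a^3)/6\pi^2$. So its trace norm is at most $\kappa\|\chi\|_1$. Its kernel is
\[
(2\pi)^{-3}\hat\chi(\kk-\kk',|\kk'|-|\kk|),\qquad\hat\chi(\xi,s)=\int\chi(\rr,t)\,e^{-i(\xi\cdot\rr+st)}\,d\rr\,dt .
\]
For a unit vector $\theta$ put $\chi_\theta(\rr)=\int\chi(\rr+t\theta,t)\,dt$. Its Fourier transform is $\hat\chi(\xi,-\theta\cdot\xi)$.

First let $\chi$ be smooth with compact support. In the integral for $\tr K_\chi^n$ substitute $\kk_i=b\zeta+\xi_i$, with $\xi_1=0$. As $b\to\infty$ we have $|\kk_{i+1}|-|\kk_i|\to\theta\cdot(\xi_{i+1}-\xi_i)$, where $\theta=\zeta/|\zeta|$. If $a/b<|\zeta|<1$, all the $\kk_i$ eventually lie in the shell. Since $\hat\chi$ decays rapidly, dominated convergence and the convolution theorem give
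\begin{equation}\label{E:mom}
\kappa^{-1}\tr K_\chi^n\to\frac1{4\pi}\int_{\mathbb S^2}\int_{\mathbb R^3}\chi_\theta(\rr)^n\,d\rr\,d\theta,\qquad n\ge1 .
\end{equation}

Let $\chi^0$ be the indicator of the observation cylinder. For $0\le\chi\le\chi^0$ we have $0\le K_\chi\le\tau$ and $0\le\chi_\theta\le\tau$. On this set of $\chi$, both sides of \eqref{E:mom} are Lipschitz in the $L^1$ norm, with constant $n\tau^{n-1}$. So \eqref{E:mom} holds for $\chi^0$.

Give each eigenvalue $\lambda$ of $K_{\chi^0}$ the mass $\lambda/\kappa$. These measures on $[0,\tau]$ have convergent moments, and so converge weakly. By rotational symmetry we conclude that $\D_{3D}/\kappa$ tends to the volume of $\{\chi^0_\theta>\eps^2\}$, provided that $\{\chi^0_\theta=\eps^2\}$ is a null set.

Consider a line of direction $\theta$ which meets the ball in a chord of length $2s$. Along it the graph of $\chi^0_\theta$ is a trapezoid with base $\tau+2s$, height $\min(\tau,2s)$ and unit slopes. The level set is therefore null, and the volume is
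\[
\int_{\eps^2/2}^1(\tau+2s-2\eps^2)\,2\pi s\,ds=\pi\left[\tau\left(1-\frac{\eps^4}4\right)+\frac43-2\eps^2+\frac{\eps^6}3\right].
\]
Multiplying by $\kappa$ gives \eqref{E:fixed}.
\end{IEEEproof}

\end{document}
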